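\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xs}{x^\star}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tol}{\mathrm{tol}}

\title{One-Pass Block Kaczmarz at the Optimal Rate\\ for Adversarially Corrupted Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile averaged block Kaczmarz method (QuantileABK) of Cheng, Jarman, Needell and Rebrova solves a tall $m\times n$ linear system in which a small fraction of the right-hand side is arbitrary. On subgaussian systems, each pass over the rows reduces its error by a constant factor.

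We show that a single pass can reduce the error by a factor $e^{-cm/n}$. Our method is deterministic, reads the rows in the order given, stores $O(n)$ numbers and performs $O(mn)$ operations. The adversary may choose the positions and values of the corruptions after seeing the whole matrix. The exponent $m/n$ is optimal for row-action methods with this much memory, even without corruptions. For rows uniform on the sphere, the result holds for every corruption rate below $0.239$. A randomized variant, still with one pass and $O(n)$ memory, handles every rate below $1/2$ on Gaussian systems, with exponent $m/n^{13}$. Both results come from a deterministic scheme for maintaining a bounded list of iterates, which makes progress even when most blocks are too corrupted to be used.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\gg n$, and suppose that we observe a vector $b$ that agrees with $A\xs$ outside a set of at most $\beta m$ \emph{corrupted} rows. Nothing is assumed about the location of these rows or about their entries in $b$. We want to recover $\xs$ with as little access to the system, and as little memory, as possible.

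Cheng, Jarman, Needell and Rebrova \cite{CJNR} proposed QuantileABK for this task. An iteration computes all $m$ residuals, keeps the rows whose residual is below a quantile, and averages their Kaczmarz updates. For subgaussian matrices and small $\beta$, they prove that an iteration multiplies the squared error by $1-c$. This factor does not improve as $m$ grows, although the iteration reads $m$ rows. By comparison, on an uncorrupted system the classical Kaczmarz method gains $e^{-cm/n}$ from the same rows.

One would like to cut the system into about $m/n$ consecutive blocks and take a step on each. The difficulty is that the adversary decides how to distribute the corruptions among the blocks. A single fully corrupted block can undo all earlier work, and it looks like a correct block for a different solution. Known ways of reading fewer rows per step avoid this difficulty by assumption: either the solver samples rows at random from a system whose corruptions it cannot influence, or the corrupted positions in the stream are themselves random. We show that neither assumption is needed.

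\begin{theorem}[Informal version of Corollary~\ref{cor:examples} and Theorem~\ref{thm:half}]
Let $A$ have independent isotropic subgaussian rows of equal norm, with $m/n$ large and $\beta$ small. With high probability, for every $\xs$, every $x_0$ and every choice of $\beta m$ corruptions, one pass of ListABK (Algorithm~\ref{alg:main}) over the rows, in their given order and with $O(n)$ memory, returns $\hat x$ with
\[
\norm{\hat x-\xs}^2\le e^{-cm/n}\norm{x_0-\xs}^2 .
\]
For rows uniform on the sphere, any $\beta<0.239$ is allowed. For Gaussian rows, a randomized variant allows any $\beta<1/2$, with $n^{13}$ in place of $n$ in the exponent.
\end{theorem}

Thus $k$ passes give $e^{-ckm/n}$, where \cite{CJNR} gives $(1-c)^k$, and a pass has the same order of cost in both methods. As in \cite{CJNR}, the random matrix result is deduced from a theorem for deterministic matrices (Theorem~\ref{thm:main}).

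\subsection{Organization}
Section~\ref{sec:notation} fixes notation, Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:results} states the results. The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:lower} contains the lower bound and an example, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}\label{sec:notation}
The rows of $A$ are $a_1,\dots,a_m$, and $A_S$ is the submatrix with rows in $S$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_1$ for the $\ell_1$ norm, $\norm{\cdot}_F$ for the Frobenius norm, and $z_+=\max(z,0)$. The residual of row $i$ at $x$ is $r_i(x)=\ip{a_i}{x}-b_i$. On an uncorrupted row it equals $\ip{a_i}{x-\xs}$. Logarithms are natural. Memory and time are counted in real numbers and operations on them. The constants $c,C$ may change from line to line.

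\subsection{Background \& Related Work}\label{sec:background}

\subsubsection{Quantile Kaczmarz Methods}
Randomized Kaczmarz \cite{SV} was made robust to sparse corruptions by Haddock, Needell, Rebrova and Swartworth \cite{HNRS}, who introduced QuantileRK and QuantileSGD. Steinerberger \cite{St} gave a deterministic analysis in terms of
\[
\lambda:=\frac{\sigma^2_{q-\beta,\min}}{\sigma^2_{\max}},\qquad \sigma_{q-\beta,\min}:=\min_{|S|=(q-\beta)m}\sigma_{\min}(A_S),\qquad \sigma_{\max}:=\norm{A},
\]
where $q$ is the quantile level and $qm,\beta m$ are taken to be integers. The theorem that we improve is the following.

\begin{theorem}[{\cite[Theorem 1.8 and Corollary 1.9]{CJNR}}]\label{thm:source}
Let $A$ have full rank and unit rows, let $\beta<q<1-\beta$, and suppose that
\begin{equation}\label{eq:source}
\sqrt{\frac{\beta}{1-q-\beta}}=\epsilon\lambda\quad\text{for some }\epsilon<1 .
\end{equation}
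With a suitable step size, each iteration of QuantileABK multiplies the squared error by at most
$1-(1-\epsilon)^2\lambda/(1-\epsilon(2-\epsilon)\lambda)$.
\end{theorem}

This factor is never smaller than $1-\lambda$. The subgaussian version \cite[Theorem 1.10]{CJNR} also assumes that the entries of $A$ have bounded densities. A closely related iteration is analyzed in \cite{BJK}. The recent analysis of averaged quantile methods under noise by Shvaiko and Rebrova \cite{SR} again screens all $m$ rows at each step. Coria, Haddock and Pacheco \cite{CHP} allow the corruptions to change with time, subject to a budget at every iteration.

\subsubsection{Subsampling and Streaming}
Subsampled quantiles were tested in \cite{CJNR} and analyzed in \cite{HMR}. Cai, Chen, Ma and Wu \cite{CCMW} proved that, for small fixed $\beta$, QuantileRK converges over $T$ iterations with $O(\log T)$ randomly sampled rows per iteration, and that it needs this many. An infinite-horizon version with subsamples of logarithmic size appears in \cite{Inf}. In terms of rows read, \cite{CCMW} gives a factor $\exp(-cm/(n\log m))$ from $m$ random accesses.

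The streaming results that we know of assume that corruptions arrive at random. In the Massart model, each equation is handed to the adversary independently with probability $\beta$. For this model Battaglia et al.\ \cite{BCC} prove convergence of QuantileRK for $\beta$ up to about $0.069$, with $O(\log T)$ rows per step. Jeong, Needell and Rebrova \cite{JNR} prove nearly linear convergence of a sign-based method for every $\beta<1/2$. The streaming robust estimators of \cite{DKPP} receive independent samples from a contaminated distribution. None of these models allows the adversary to place corruptions in bursts.

When the whole system can be stored, $\ell_1$ regression corrects any adversarial fraction below
\[
\beta^*:=\PP\big(|g|>\sqrt{2\log 2}\big)\approx0.239,\qquad g\sim N(0,1),
\]
on tall Gaussian systems \cite{DMT,KP}. Storing a random sample of $O(n)$ rows achieves this in one pass, but it takes memory of order $n^2$.

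\subsubsection{Sources of the Techniques}
Our basic step is an averaged form of the QuantileSGD step of \cite{HNRS}, with the classical analysis of subgradient methods for sharp functions \cite{Go}. The list maintenance combines the counting argument of Misra and Gries \cite{MG} with the merge-and-double rule from incremental clustering \cite{CCFM}. The problem resembles searching with lies \cite{RMK}, and first building a list and then selecting from it is a familiar strategy in interactive coding \cite{GH}. For rates near $1/2$ we use Hermite moments of rows filtered by their labels, as in the literature on index models \cite{CM,DPLB}, together with the classical Christoffel bound on the mass of an atom.

\subsection{Summary of Main Results}\label{sec:results}
Our deterministic hypothesis is a quantitative form of the usual null space condition for $\ell_1$ decoding.

\begin{definition}\label{def:regular}
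Let $\beta_0\in(0,1/2)$, $\mu\in(0,1/2]$ and $M>0$, and let $s=\beta_0t$ be an integer. A block $B\in\R^{t\times n}$ is \emph{$(\beta_0,\mu,M)$-regular} if for all $e\in\R^n$ and all sets $S$ of at most $s$ rows,
\begin{align}
\norm{Be}_1&\le Mt\norm{e},\label{eq:R1}\\
\norm{Be}_1-2\norm{B_Se}_1&\ge\mu Mt\norm{e}.\label{eq:R2}
\end{align}
\end{definition}

\begin{theorem}\label{thm:main}
Let $A$ consist of $N$ consecutive blocks of $t$ rows. Call a row \emph{bad} if it is corrupted or lies in a block that is not $(\beta_0,\mu,M)$-regular. Suppose that the fraction of bad rows is at most $(1-\delta)\beta_0$, where $\delta\in(0,1]$. There is $C=C(\beta_0,\mu,\delta)$ such that, if $N\ge C$, ListABK returns $\hat x$ with
\[
\norm{\hat x-\xs}^2\le\exp\Big(-\frac{\delta^2\mu^2N}{256}\Big)\norm{x_0-\xs}^2 .
\]
The method is deterministic and reads each row once, in order. It stores at most $C(n+\log t)$ numbers and performs at most $Cm(n+\log t)$ operations.
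\end{theorem}

Only the total number of corruptions is restricted, and their overall rate may be arbitrarily close to the rate $\beta_0$ that one block tolerates. When $\delta$ is small, most blocks may therefore exceed that rate. No bound on $\norm{x_0-\xs}$ has to be known.

Every matrix covered by Theorem~\ref{thm:source} is a regular block. So the corruption budget in that theorem needs to hold only on average over the passes.

\begin{corollary}\label{cor:source}
Let $A$ satisfy the hypotheses of Theorem~\ref{thm:source} with $\beta>0$. Then $A$ is $(2\beta,\mu,M)$-regular, with $\mu=\frac12\sqrt{(1-q-\beta)\lambda}$ and $M=\sigma_{\max}/\sqrt m$. If $A$ is read $N\ge C(\beta,q,\lambda)$ times, with right-hand sides that contain at most $\beta mN$ corruptions in total, then ListABK multiplies the squared error by at most $\exp(-(1-q-\beta)\lambda N/4096)$.
\end{corollary}

The gain in speed comes from using short blocks. For independent rows, a condition on first moments ensures that $O(n)$ rows per block are enough.

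\begin{theorem}\label{thm:indep}
Let $\beta\in(0,1/2)$, $\mu\in(0,1]$ and $M>0$. Let the rows of $A$ be independent unit vectors. Suppose that for each unit vector $u$ there is $\tau\ge0$ such that, for all $i$,
\begin{equation}\label{eq:moment}
\E|\ip{a_i}{u}|\le M,\qquad \E|\ip{a_i}{u}|-2\E(|\ip{a_i}{u}|-\tau)_+-2\beta\tau\ge\mu M .
\end{equation}
There are $c,C>0$, depending only on $\beta$ and $\mu$, such that for $m\ge Cn$ the following holds with probability at least $1-e^{-cm/n}$. For all $\xs$, all $x_0$ and all choices of at most $\beta m$ corruptions, one pass of ListABK returns $\hat x$ with
\[
\norm{\hat x-\xs}^2\le e^{-cm/n}\norm{x_0-\xs}^2,
\]
storing at most $Cn$ numbers and performing at most $Cmn$ operations.
\end{theorem}

The guarantee is uniform in $x_0$, so it can be iterated over several passes.

\begin{corollary}\label{cor:examples}
The conclusion of Theorem~\ref{thm:indep} holds in the following cases.
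\begin{enumerate}
\item[(a)] The rows are independent and uniform on the sphere, and $0<\beta<\beta^*$. The constants depend only on $\beta$.
\item[(b)] The rows are independent unit vectors, each $\sqrt n\,a_i$ is isotropic with subgaussian norm at most $K$, and $0<\beta\le c_K$. The constants depend only on $\beta$ and $K$.
\item[(c)] The equations are drawn uniformly with replacement from a fixed corrupted system that satisfies the hypotheses of Theorem~\ref{thm:source} with $\beta>0$. The constants depend only on $\beta,q,\lambda$.
\end{enumerate}
In cases (a) and (b) the probability is at least $1-e^{-cm}$.
\end{corollary}

Case (b) contains the random matrix model of \cite{CJNR} and needs no density assumption. With longer blocks and a randomized step, the same scheme reaches the largest possible corruption rate. At $\beta=1/2$ recovery is impossible, since two different vectors can each satisfy half of the equations.

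\begin{theorem}\label{thm:half}
Let $0<\beta<1/2$, and let $A$ have independent $N(0,I_n)$ rows. There are $c,C>0$, depending only on $\beta$, such that for $m\ge Cn^{13}$ the following holds with probability at least $1-e^{-cm/n^{13}}$ over $A$. For all $\xs$, all $x_0$ and all choices of at most $\beta m$ corruptions, one pass of ListABK with the step of Section~\ref{sec:half} returns $\hat x$ with
\[
\norm{\hat x-\xs}^2\le e^{-cm/n^{13}}\norm{x_0-\xs}^2,
\]
except with probability $e^{-cm/n^{13}}$ over its own random choices. It stores at most $Cn$ numbers and performs at most $Cmn$ operations.
\end{theorem}

Finally, the exponent in Theorem~\ref{thm:indep} has the right order. We say that a one-pass method started at $x_0=0$ is a \emph{row-action method with $L$ vectors} if there are subspaces $V_0=\{0\}$ and $V_i\subseteq V_{i-1}+\operatorname{span}(a_i)$, each of dimension at most $L$ and chosen independently of the later rows, such that $\hat x\in V_m$. Deterministic ListABK is such a method, with $L$ bounded independently of $m$ and $n$.

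\begin{prop}\label{prop:lower}
Let the rows be independent and uniform on the sphere, fix $\xs\ne0$, and let $b=A\xs$. If $L\le n-4$, every row-action method with $L$ vectors satisfies, with probability at least $1/2$,
\[
\norm{\hat x-\xs}^2\ge\tfrac12\exp\Big(-\frac{m}{n-L-3}\Big)\norm{\xs}^2 .
\]
\end{prop}

\section{Proposed Method}\label{sec:method}

The method works with \emph{pairs} $(x,R)$, where the \emph{center} $x$ is a guess for $\xs$ and the \emph{radius} $R$ is a guess for its error. A pair is \emph{valid} if $\norm{x-\xs}\le R$. The method does not know which pairs are valid.

Block $j$ is used for two computations, each of which reads its rows once. The first is a distance estimate. Let $Q_j(x)$ be the $\ell$-th largest of the absolute residuals $|r_i(x)|$ in the block, for any rank $\ell$ with $(1-\delta/4)s\le\ell\le s+1$, and put
\[
d_j(x)=\frac{Q_j(x)}{\mu M}.
\]
The freedom in $\ell$ lets us use the deterministic summary of Greenwald and Khanna \cite{GK}. It finds an element of any prescribed rank, up to an error $\epsilon t$ in the rank, with $O_\epsilon(\log t)$ memory and $O_\epsilon(\log t)$ amortized time per item.

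The second computation is a step $F_j(y,\rho)$, intended to turn a valid pair $(y,\rho)$ into a valid pair of radius $e^{-\gamma}\rho$ with probability at least $p$. Except in Section~\ref{sec:half}, we use
\begin{equation}\label{eq:step}
F_j(y,\rho)=y-\frac{\mu\rho}{Mt}\sum_{i\in\text{block }j}\operatorname{sign}(r_i(y))\,a_i,\qquad \gamma=\frac{\mu^2}{2},\qquad p=1 .
\end{equation}

Set
\begin{equation}\label{eq:params}
\kappa=\frac{4}{\delta\beta_0\mu},\qquad
H=\Big\lceil\frac{16\log(72\kappa)}{p\gamma\delta}\Big\rceil,\qquad
N_1=H\Big\lfloor\frac{\delta N}{4H}\Big\rfloor,\qquad
\varepsilon=\exp\Big(-\frac{p\gamma\delta^2N}{128}\Big),
\end{equation}
and let $L$ be the least positive integer with
\begin{equation}\label{eq:L}
L\log2\ge2^H\log\big(1+2e^H(L+2^H)\big).
\end{equation}
Then $L=O(H2^H)$. We group the blocks into consecutive \emph{epochs} of $N_1$ blocks, and each epoch into \emph{rounds} of $H$ blocks.

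Within a round, the method follows both outcomes, step and no step, at every block. Between rounds it cuts its list back to at most $L$ pairs. To \emph{thin} a list, scan its pairs in order of increasing radius, and discard $(x,R)$ if a pair already retained has its center within distance $2R$ of $x$.

\begin{algorithm}[ht]
\caption{Search within one epoch}\label{alg:search}
\begin{algorithmic}[1]
\State $\cL\gets\{(x_0,0)\}$
\For{each round of the epoch}
 \State $\cW\gets\emptyset$
 \For{each block $j$ of the round}
  \State Read the block, computing $d_j(x)$ for $(x,R)\in\cL$ and $F_j(y,\rho)$ for $(y,\rho)\in\cW$
  \State For each such $(y,\rho)$, add $(F_j(y,\rho),e^{-\gamma}\rho)$ to $\cW$, with the same seed as $(y,\rho)$
  \State Choose $(x,R)\in\cL$ minimizing $D=d_j(x)+R$, and add $(x,D)$ to $\cW$ as its own \emph{seed}
 \EndFor
 \State Insert into $\cL$ every $(y,\rho)\in\cW$ whose seed $(x,D)$ has $D>0$ and $\norm{y-x}\le2D$
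 \State Thin $\cL$
 \While{$|\cL|>L$}
  \State Double every radius in $\cL$, then thin $\cL$
 \EndWhile
\EndFor
\State \Return the centers of the pairs in $\cL$
\end{algorithmic}
\end{algorithm}

The centers returned by an epoch are then tested on the rows that follow it.

\begin{algorithm}[ht]
\caption{List Averaged Block Kaczmarz (ListABK)}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:search} afresh on each of the $\lfloor N/N_1\rfloor$ epochs, and store its output as \emph{candidates}
\State For each candidate $z$, set $\tol(z)=\kappa\mu M\varepsilon\norm{z-x_0}$
\State During the same pass, count the rows after the epoch of $z$ that \emph{reject} $z$, meaning $|r_i(z)|>\tol(z)$
\State Accept $z$ if at most a fraction $\beta_0$ of the rows after its epoch reject it
\State \Return an accepted candidate from the earliest possible epoch, or $x_0$ if there is none
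\end{algorithmic}
\end{algorithm}

\begin{remark}
The method needs $N,t,\beta_0,\mu,M,\delta$ as inputs. Its list size is independent of $m$ and $n$, but is exponential in $\log(72\kappa)/(\delta\mu^2)$. Our results concern the dependence on $m$ and $n$ and the range of $\beta$. We report no experiments and do not claim that these constants are practical.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries}\label{sec:prelim}
We first analyze the scheme under assumptions that cover both kinds of step. Some blocks, unknown to the method, are called \emph{exceptional}. A row is \emph{bad} if it is corrupted or lies in an exceptional block. A block is \emph{good} if it has at most $(1-\delta/2)s$ bad rows. Since $s<t/2$, a good block is not exceptional. We assume the following.
\begin{enumerate}
\item[(A1)] There are at most $(1-\delta)sN$ bad rows.
\item[(A2)] Each block $B$ that is not exceptional satisfies \eqref{eq:R1}, and for every $e$ at least $2s+1$ entries of $Be$ have absolute value at least $\mu M\norm e$.
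\item[(A3)] If block $j$ is good and $(y,\rho)$ is valid, then $(F_j(y,\rho),e^{-\gamma}\rho)$ is valid with probability at least $p$. Here $0<\gamma\le1/2$, and any randomness in $F_j$ is drawn afresh for that block.
\end{enumerate}

On a good block, the quantile measures the error up to a constant factor.

\begin{lemma}\label{lem:quantile}
If block $j$ is good, then $\norm{x-\xs}\le d_j(x)\le\kappa\norm{x-\xs}$ for every $x$.
\end{lemma}
\begin{proof}
Let $e=x-\xs$. By (A2), at least $s+1\ge\ell$ uncorrupted rows have $|r_i(x)|\ge\mu M\norm e$. This gives the lower bound. At least $\ell-(1-\delta/2)s\ge\delta s/4$ uncorrupted rows have $|r_i(x)|\ge Q_j(x)$. Hence $Q_j(x)\,\delta s/4\le Mt\norm e$ by \eqref{eq:R1}, which is the upper bound.
\end{proof}

The next lemma is the central one. Doubling the radii loses accuracy, and one round can cause many doublings. On average, however, doublings are rare, whatever the blocks contain.

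\begin{lemma}\label{lem:doubling}
On any input, Algorithm~\ref{alg:search} performs at most $T$ doublings during its first $T$ rounds.
\end{lemma}
\begin{proof}
For $r>0$, call a set of pairs in $\cL$ an \emph{$r$-packing} if all their radii are at most $r$ and their centers are at mutual distances greater than $r$. Let $P(r)$ be the largest size of an $r$-packing, and define
\[
\Lambda(\cL)=\int_0^\infty\big(P(r)-1\big)\frac{dr}{r}.
\]
The pair $(x_0,0)$ is the only one of radius zero, and it is never discarded. So $P(r)\ge1$, with equality for all sufficiently small and all sufficiently large $r$. Therefore $0\le\Lambda<\infty$. Initially $\Lambda=0$. We examine the three operations on $\cL$.

\medskip\noindent\textbf{Thinning.} Discarding pairs cannot increase $P(r)$, so it cannot increase $\Lambda$.

\medskip\noindent\textbf{Insertion.} Each block changes the size of $\cW$ from $w$ to at most $2w+1$. A round therefore makes fewer than $2^H$ insertions, and the list never has more than $L+2^H$ pairs.

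Consider inserting one pair $(y,\rho)$ with seed $(x,D)$. We have $\rho\ge e^{-H}D$ and $\norm{y-x}\le2D$, and the list contains a pair $(x,R)$ with $R\le D$. The insertion increases $P(r)$ by at most one. Suppose that it does increase $P(r)$. Then a largest $r$-packing contains $(y,\rho)$, so $r\ge e^{-H}D$.

If also $r\ge2D$, then $R\le r$, and $(x,R)$ is not in this packing. Exchanging $(y,\rho)$ for $(x,R)$ cannot produce an $r$-packing, because $P(r)$ increased. So the old list has a center $z$ with
\[
\norm{z-x}\le r<\norm{z-y}\le\norm{z-x}+2D .
\]
If instead $r<2D$, the outer inequalities $\norm{z-x}\le r<\norm{z-x}+2D$ hold with $z=x$.

Thus $P$ increases only on a subset of $[e^{-H}D,\infty)$ of length at most $2D(L+2^H)$. Since $1/r$ is decreasing, the insertion increases $\Lambda$ by at most $\log(1+2e^H(L+2^H))$. By \eqref{eq:L}, all the insertions of a round together increase $\Lambda$ by at most $L\log2$.

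\medskip\noindent\textbf{Doubling.} Before a doubling the list has just been thinned, so any two of its pairs satisfy $\norm{x-x'}>2\max(R,R')$. In particular, a pair with $R\le r<2R$ is at distance greater than $r$ from every other pair. Such pairs belong to no $r$-packing after the doubling. Adding all of them to an $r$-packing of the doubled list gives an $r$-packing of the original list. Hence
\[
P_{\rm before}(r)\ge P_{\rm after}(r)+\#\{(x,R)\in\cL:R\le r<2R\}.
\]
At least $L$ pairs have positive radius. Integrating against $dr/r$ shows that the doubling decreases $\Lambda$ by at least $L\log 2$.

\medskip\noindent Since $\Lambda\ge0$, the number of doublings is at most the number of rounds.
\end{proof}

We now measure the progress made in an epoch. An epoch is \emph{light} if it has at most $(1-3\delta/4)sN_1$ bad rows. From here on we assume $N\ge4H/\delta$, so that $\delta N/8\le N_1\le\delta N/4$.

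\begin{lemma}\label{lem:search}
On a light epoch, Algorithm~\ref{alg:search} returns a center $z$ with $\norm{z-\xs}\le\varepsilon\norm{x_0-\xs}$. This holds with certainty if $p=1$, and with probability at least $1-\exp(-p\delta^2N/256)$ in general.
\end{lemma}
\begin{proof}
Assume $x_0\ne\xs$, since $x_0$ is always among the centers returned. Let
\[
\Psi=\min_{(x,R)\in\cL}\big(\norm{x-\xs}+R\big).
\]
Its initial value is $\norm{x_0-\xs}$. A doubling multiplies $\Psi$ by at most $2$. When thinning discards $(x,R)$, it retains a pair $(x',R')$ with $\norm{x-x'}\le2R$ and $R'\le R$. So a thinning multiplies $\Psi$ by at most $3$. By Lemma~\ref{lem:doubling}, over $T$ rounds these operations contribute a factor at most $3^T6^T=18^T$.

Consider a round that contains a good block, and let $(x,D)$ be the seed created by its first good block. Lemma~\ref{lem:quantile} gives
\[
\norm{x-\xs}\le D\le\kappa\Psi .
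\]
So the seed is valid. Also $D>0$, because $D=0$ would force $x=x_0=\xs$.

At any time, choose a valid pair of smallest radius among the pairs with this seed, and call it the \emph{leader}. A later good block of the round is a \emph{success} if its step turns the current leader into a valid pair. Count the first good block as a success too. If the round has $G'$ successes, the final leader $(y,\rho)$ has $\rho\le e^{-\gamma(G'-1)}D$. It is inserted into $\cL$, since $\norm{y-x}\le\rho+D\le2D$. After the insertions, the new value of $\Psi$ is at most
\[
2\rho\le4\kappa e^{-\gamma G'}\Psi .
\]
The bound $4\kappa e^{-\gamma G'}\Psi$ also holds, with $G'=0$, for a round without good blocks. Thus, if the epoch has $G''$ successes in all, it ends with
\begin{equation}\label{eq:psi}
\Psi\le(72\kappa)^{N_1/H}e^{-\gamma G''}\norm{x_0-\xs}.
\end{equation}

In a light epoch, the fraction of blocks that are not good is at most $(1-3\delta/4)/(1-\delta/2)\le1-\delta/4$. So there are $G\ge\delta N_1/4$ good blocks. By (A3), each is a success with probability at least $p$, given the past. Hence $G''$ stochastically dominates a binomial variable with parameters $G$ and $p$. By the Chernoff bound, $G''\ge pG/2\ge p\delta N_1/8$ except with probability $e^{-pG/8}\le\exp(-p\delta^2N/256)$. If $p=1$, then $G''=G$ always.

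By \eqref{eq:params}, the factor in \eqref{eq:psi} is then at most $\exp(-p\gamma\delta N_1/16)\le\varepsilon$.
\end{proof}

\subsection{General Case}
It remains to select one candidate. The rows following a late epoch may all be corrupted, so its candidates cannot be tested reliably. But the adversary can prevent the early epochs from being light only by overspending on them, and then the remaining rows are reliable. This is why we return the earliest accepted candidate.

\begin{prop}\label{prop:master}
Assume (A1)--(A3), $N\ge4H/\delta$ and $4\kappa^2\varepsilon\le1$. With the probability stated in Lemma~\ref{lem:search}, ListABK returns $\hat x$ with $\norm{\hat x-\xs}^2\le\varepsilon\norm{x_0-\xs}^2$.
\end{prop}
\begin{proof}
Write $\theta=1-3\delta/4$. Since $N_1\le\delta N/4$ and $\theta<1$,
\begin{equation}\label{eq:budget}
(1-\delta)N<\theta(N-N_1).
\end{equation}
The epochs cover more than $N-N_1$ blocks, so (A1) and \eqref{eq:budget} imply that some epoch is light. Let the first light epoch have index $k^*$.

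Fix $k\le k^*$, and let $N'=N-kN_1$ be the number of blocks after epoch $k$. The first $k-1$ epochs are not light, so the number of bad rows after epoch $k$ is at most
\begin{equation}\label{eq:suffix}
(1-\delta)sN-(k-1)\theta sN_1<\theta sN' .
\end{equation}
In particular $N'>0$. A candidate from epoch $k$ is accepted exactly when at most $sN'$ later rows reject it.

\medskip\noindent\textbf{An accurate candidate is accepted.} Let $z$ be the candidate from epoch $k^*$ given by Lemma~\ref{lem:search}. As $\varepsilon\le1/2$, we have $\norm{z-x_0}\ge\norm{x_0-\xs}/2$, and so
\[
\tol(z)\ge\frac{2M}{\delta\beta_0}\norm{z-\xs}.
\]
By \eqref{eq:R1}, at most $\delta s/2$ uncorrupted rows reject $z$ in each block that is not exceptional. By \eqref{eq:suffix}, the total number of rejections is at most $(\theta+\delta/2)sN'\le sN'$. So $z$ is accepted, and $\hat x$ comes from an epoch $k\le k^*$.

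\medskip\noindent\textbf{Early accepted candidates are accurate.} Let $z$ come from an epoch $k\le k^*$, and suppose that $\mu M\norm{z-\xs}>\tol(z)$. By (A2), the number of rows that reject $z$ in a block is at least $2s$ minus the number of its bad rows. For an exceptional block this is trivially true, because $2s<t$. By \eqref{eq:suffix}, there are more than $(2-\theta)sN'>sN'$ rejections, so $z$ is not accepted.

\medskip\noindent It follows that
\[
\norm{\hat x-\xs}\le\kappa\varepsilon\norm{\hat x-x_0}\le\kappa\varepsilon\big(\norm{\hat x-\xs}+\norm{x_0-\xs}\big).
\]
Since $\kappa\varepsilon\le1/2$, we get $\norm{\hat x-\xs}\le2\kappa\varepsilon\norm{x_0-\xs}$. Squaring and using $4\kappa^2\varepsilon\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a block exceptional if it is not regular. Then (A1) holds by hypothesis.

Let $B$ be regular, and let $S$ index the $s$ entries of $Be$ of largest absolute value. The $2s$ largest absolute values sum to at most $2\norm{B_Se}_1$. By \eqref{eq:R2} the others sum to at least $\mu Mt\norm e$, so the $(2s+1)$-th largest is at least $\mu M\norm e$. This proves (A2).

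For (A3), let block $j$ be good and let $e=y-\xs$ with $\norm e\le\rho$. Put $h=\frac1t\sum_i\operatorname{sign}(r_i(y))a_i$, summing over the block. Condition \eqref{eq:R1} gives $\norm h\le M$. Condition \eqref{eq:R2}, applied to the set of corrupted rows, gives $\ip he\ge\mu M\norm e$. Therefore
\[
\norm{F_j(y,\rho)-\xs}^2\le\norm e^2-2\mu^2\rho\norm e+\mu^2\rho^2\le\rho^2\max(\mu^2,1-\mu^2)\le e^{-\mu^2}\rho^2 .
\]
The second inequality uses convexity in $\norm e\in[0,\rho]$, and the third uses $\mu\le1/2$. So (A3) holds with $p=1$ and $\gamma=\mu^2/2$. For $N\ge C$, Proposition~\ref{prop:master} applies with $\varepsilon=\exp(-\delta^2\mu^2N/256)$.

The method stores at most $L+2^H$ pairs in $\cL$, at most $2^H$ pairs in $\cW$ with their running sums, at most $L$ quantile summaries, and at most $8L/\delta$ candidates with their counters. By Lemma~\ref{lem:doubling} it thins at most twice per round on average. The bounds on memory and time follow.
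\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Let $\norm e=1$ and $v=Ae$. The Cauchy--Schwarz inequality gives $\norm v_1\le\sigma_{\max}\sqrt m$, which is \eqref{eq:R1}. It also shows that the $2\beta m$ largest values $|v_i|$ sum to at most $\sigma_{\max}\sqrt{2\beta m}$.

Let $Q$ be the $(q-\beta)m$-th smallest of the $|v_i|$. The $(q-\beta)m$ smallest have sum of squares at least $\sigma_{q-\beta,\min}^2$, and hence sum at least $\sigma_{q-\beta,\min}^2/Q$. So the values outside the largest $2\beta m$ sum to at least
\[
\frac{\sigma^2_{q-\beta,\min}}{Q}+(1-q-\beta)mQ\ge2\sigma_{\max}\sqrt{(1-q-\beta)\lambda m}.
\]
By \eqref{eq:source} and $\lambda\le1$, we have $\beta\le(1-q-\beta)\lambda$. Since $2-\sqrt2>1/2$, condition \eqref{eq:R2} holds with the stated $\mu$. This also forces $2\beta<1/2$. Now apply Theorem~\ref{thm:main} to $N$ copies of $A$, with $\delta=1/2$.
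\end{proof}

\subsection{Subgaussian Case}
We treat general independent rows first. The following uniform estimate is standard.

\begin{lemma}\label{lem:dev}
Let $a_1,\dots,a_t$ be independent with $\E\norm{a_i}^2\le R^2$, and let
\[
Z=\sup_{\norm u=1,\ 0\le\tau\le R}\Big|\frac1t\sum_{i=1}^t\Big((|\ip{a_i}u|-\tau)_+-\E(|\ip{a_i}u|-\tau)_+\Big)\Big| .
\]
Then $\E Z\le16R/\sqrt t$.
\end{lemma}
\begin{proof}
Write $(|z|-\tau)_+=(z-\tau)_++(-z-\tau)_+$. Apply symmetrization and the contraction principle \cite[Theorem 4.12]{LT} to both terms. Each of the two tools costs a factor $2$. With independent random signs $\xi_i$, we obtain
\[
\E Z\le\frac8t\,\E\Big(\Big\|\sum_i\xi_ia_i\Big\|+R\Big|\sum_i\xi_i\Big|\Big)\le\frac{16R}{\sqrt t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
For $u$ uniform on the sphere, H\"older's inequality gives $\E|u_1|\ge(\E u_1^2)^{3/2}(\E u_1^4)^{-1/2}\ge(3n)^{-1/2}$. Averaging the first condition in \eqref{eq:moment} over $u$ shows that $M\ge(3n)^{-1/2}$.

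Take $t=\lceil C_0n\rceil$ with $C_0=C_0(\beta,\mu)$ large, let $N=\lfloor m/t\rfloor$, and ignore the leftover rows. Choose $\beta_0\in[\beta(1+\mu/8),\beta(1+\mu/4)]$ so that $s=\beta_0t$ is an integer.

Consider a block $B$ for which $Z\le\mu M/12$, where $R=1$. The summands defining $Z$ vanish for $\tau\ge1$, so this bound covers all $\tau\ge0$. Fix a unit vector $u$ and its $\tau$ from \eqref{eq:moment}, and note that $2\beta\tau\le M$. For $|S|\le s$ we have $\norm{B_Su}_1\le s\tau+\sum_i(|\ip{a_i}u|-\tau)_+$. Therefore
\[
\frac1t\big(\norm{Bu}_1-2\norm{B_Su}_1\big)\ge\mu M-2(\beta_0-\beta)\tau-3Z\ge\frac{\mu M}2 .
\]
This forces $\beta_0<1/2$. Also $\norm{Bu}_1\le(M+Z)t\le2Mt$. So $B$ is $(\beta_0,\mu/4,2M)$-regular.

By Lemma~\ref{lem:dev} and Markov's inequality, a block fails to be regular with probability at most $192\sqrt{3n/t}/\mu$, which is at most $\beta\mu/32$ for large $C_0$. The blocks are independent. By Hoeffding's inequality, with probability at least $1-e^{-cN}$ at most $\beta\mu N/16$ of them fail. This event depends only on $A$.

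On this event, for any choice of corruptions and $N\ge48/\mu$, the fraction of bad rows is at most
\[
\beta\Big(1+\frac1N+\frac\mu{16}\Big)\le\beta\Big(1+\frac\mu{12}\Big)\le\Big(1-\frac\mu{27}\Big)\beta_0 .
\]
Theorem~\ref{thm:main} applies with $\delta=\mu/27$. Its constant is bounded in terms of $\beta$ and $\mu$, because $\beta_0\ge\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) Write a row as $a=G/\norm G$ with $G\sim N(0,I_n)$. Let $\nu=\E\norm G$ and $g=\ip Gu$, so that $\E[g\mid a]=\nu\ip au$. Then $\nu\E|\ip au|=\E|g|$. With $\tau_*=\sqrt{2\log2}$, Jensen's inequality gives
\[
\E(\nu|\ip au|-\tau_*)_+\le\E(|g|-\tau_*)_+=\tfrac12\E|g|-\beta^*\tau_* .
\]
So \eqref{eq:moment} holds with $\tau=\tau_*/\nu$, $M=\E|g|/\nu$ and $\mu=2\tau_*(\beta^*-\beta)/\E|g|$.

(b) Let $X=\sqrt n\ip{a_i}u$. Then $\E X^2=1$ and $\E|X|\ge(\E X^4)^{-1/2}\ge cK^{-2}$. Since $(|X|-w)_+\le X^2/(4w)$, the choice $w=1/(2\sqrt\beta)$ gives $2\E(|X|-w)_++2\beta w\le2\sqrt\beta$. So for small $\beta$, \eqref{eq:moment} holds with $\tau=w/\sqrt n$, $M=1/\sqrt n$ and $\mu=cK^{-2}-2\sqrt\beta$.

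In (a) and (b), $\tau$ does not depend on $u$. The proof of Theorem~\ref{thm:indep} then needs the bound on $Z$ only at this $\tau$ and at $0$. For either value, the process
\[
X_u=\sqrt{n/t}\,\sum_{i=1}^t\Big((|\ip{a_i}u|-\tau)_+-\E(|\ip{a_i}u|-\tau)_+\Big),\qquad\norm u\le1,
\]
has $X_0=0$, and its increments have subgaussian norm at most $CK\norm{u-u'}$. In (a), $K$ is an absolute constant. Dudley's tail bound \cite[Theorem 8.1.6]{Ve} gives $\sup_u|X_u|\le CK(\sqrt n+w)$ with probability at least $1-2e^{-w^2}$. Taking $w=c\sqrt t$ and $C_0$ large, a block fails with probability at most $e^{-ct}$. More than $\beta\mu N/16$ blocks therefore fail with probability at most $2^Ne^{-ct\beta\mu N/16}\le e^{-c'm}$.

(c) Let $A$ be the fixed matrix, and let $\tau$ be the $2\beta m$-th largest absolute entry of $Au$. Then $2\beta m\tau+\sum_i(|\ip{a_i}u|-\tau)_+$ is the sum of the $2\beta m$ largest absolute entries. So Corollary~\ref{cor:source} gives \eqref{eq:moment} for a uniformly drawn row, with $2\beta$ in place of $\beta$. By the Chernoff bound, more than a fraction $2\beta$ of the draws are corrupted only with probability exponentially small in the number of draws.
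\end{proof}

\subsection{Corruption Rates up to One Half}\label{sec:half}
Above $\beta^*$, the average in \eqref{eq:step} can point in the wrong direction. We replace it by a random contraction of a higher moment, which can still be accumulated in $O(n)$ memory.

Let $\He_k$ be the monic Hermite polynomials for the standard normal law. Define the symmetric tensor $\mathcal H_k(a)=\E_G(a+\mathrm iG)^{\otimes k}$, where $G\sim N(0,I_n)$. We use the following standard facts \cite{Ja}.
\begin{itemize}
\item For a unit vector $u$, $\ip{\mathcal H_k(a)}{u^{\otimes k}}=\He_k(\ip au)$.
\item For a symmetric tensor $T$, $\E\ip{\mathcal H_k(G)}{T}^2=k!\norm T_F^2$.
\item A polynomial $X$ of degree $k$ in Gaussian variables satisfies $\E X^4\le9^k(\E X^2)^2$.
\end{itemize}

The new step $F_j(y,\rho)$ has parameters $J$ and $\eta$. With probability $1/2$ it returns $y$. Otherwise, partition $[-200\rho,200\rho]$ into $J$ intervals of equal length. Choose one interval $I$, a degree $k\in\{1,\dots,12\}$ and a sign $\xi$, uniformly and independently. Draw independent $\zeta_1,\dots,\zeta_{k-1}\sim N(0,I_n)$, and return $y-\xi\eta\rho h$, where
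\[
h=T(\zeta_1,\dots,\zeta_{k-1},\cdot),\qquad T=\frac1t\sum_{i\in\text{block }j:\ r_i(y)\in I}\mathcal H_k(a_i).
\]
The tensor $T$ is never formed. By the definition of $\mathcal H_k$, the contribution of row $i$ to $h$ is a linear combination of $a_i,\zeta_1,\dots,\zeta_{k-1}$, with coefficients that are fixed polynomials in their inner products. It costs $O(n)$ operations.

\begin{lemma}\label{lem:hermite}
Let a block $B$ have fewer than $t/2$ corrupted rows. Suppose that $\norm{Bu}_1\le2t$ for all unit vectors $u$, and that
\begin{equation}\label{eq:poly}
\frac1t\sum_if(a_i)^2\le\Gamma\,\E f(G)^2\quad\text{for every polynomial $f$ of degree at most }12 .
\end{equation}
Then the step above has the property in (A3), for some $J,\eta,\gamma,p$ depending only on $\Gamma$.
\end{lemma}
\begin{proof}
Write $y-\xs=\sigma u$ with $\norm u=1$ and $0\le\sigma\le\rho$. If $\sigma\le\rho/2$, returning $y$ suffices. Assume $\sigma>\rho/2$, and let $z_i=\ip{a_i}u$. On uncorrupted rows, $r_i(y)=\sigma z_i$.

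\medskip\noindent\textbf{A favorable interval.} At most $t/100$ rows have $|z_i|>200$. So at least $0.49t$ uncorrupted rows have residual in $[-200\rho,200\rho]$. Let $n_I$ count all rows with residual in $I$, and let $n_I'$ count the uncorrupted ones. Since $0.99\cdot0.49-16/35>1/40$, some interval $I$ satisfies
\begin{equation}\label{eq:bin}
0.99\,n_I'-\frac{16}{35}\,n_I\ge\frac{t}{40J}.
\end{equation}

\medskip\noindent\textbf{A favorable degree.} Let $\mathcal K(w,z)=\sum_{k=0}^6\He_k(w)\He_k(z)/k!$. Direct expansion gives
\[
720\,\mathcal K(w,w)=1575+w^4\big[(w^4-12w^2+15)^2+51w^4-480w^2+1350\big].
\]
The bracket is positive because $480^2<4\cdot51\cdot1350$. Hence $\mathcal K(w,w)\ge35/16$. The polynomial $P_w(z)=\mathcal K(w,z)/\mathcal K(w,w)$ therefore satisfies $P_w(w)=1$ and $\E P_w(g)^2=1/\mathcal K(w,w)\le16/35$.

By uniform continuity, there is an absolute constant $J$ such that $P_w(z)^2\ge0.99$ whenever $w,z\in[-400,400]$ and $|w-z|\le800/J$. The interval $I/\sigma$ lies in $[-400,400]$ and has length at most $800/J$. Fix $w\in I/\sigma$. Using $P_w^2\ge0$ on the corrupted rows, \eqref{eq:bin} gives
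\[
\frac1t\sum_{i:\ r_i(y)\in I}\big(P_w(z_i)^2-\E P_w(g)^2\big)\ge\frac1{40J}.
\]
The polynomial $P_w^2-\E P_w(g)^2$ is a linear combination of $\He_1,\dots,\He_{12}$, with coefficients bounded uniformly for $|w|\le400$. So for this $I$ and some $k\le12$,
\[
|\ip{T}{u^{\otimes k}}|\ge c_0,
\]
where $c_0>0$ is absolute. On the other hand, the Cauchy--Schwarz inequality and \eqref{eq:poly} give
\[
\norm T_F^2=\frac1t\sum_{i:\ r_i(y)\in I}\ip{\mathcal H_k(a_i)}{T}\le\sqrt{\Gamma k!}\,\norm T_F .
\]
Thus $\norm T_F^2\le12!\,\Gamma$.

\medskip\noindent\textbf{The random contraction.} Condition on this choice of $I$ and $k$. The variable $X=\ip hu$ is a Gaussian polynomial of degree at most $11$, and
\[
\E X^2=\norm{T(\cdot,\dots,\cdot,u)}_F^2\ge c_0^2,\qquad\E\norm h^2=\norm T_F^2 .
\]
By the Paley--Zygmund inequality, $|X|\ge c_0/2$ with probability at least $2p_1:=\frac9{16}\,9^{-11}$. By Markov's inequality, $\norm h^2\le C_1:=12!\,\Gamma/p_1$ except with probability $p_1$. So with probability at least $p_1/2$, both $\xi X\ge c_0/2$ and $\norm h^2\le C_1$. In that case, with $\eta=c_0/(4C_1)$,
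\[
\norm{y-\xi\eta\rho h-\xs}^2\le\rho^2\Big(1-\frac{\eta c_0}2+\eta^2C_1\Big)=\rho^2\Big(1-\frac{c_0^2}{16C_1}\Big).
\]
We may take $\gamma=\min\{1/2,\,c_0^2/(32C_1)\}$ and $p=p_1/(48J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $\omega=1/2-\beta$ and $\nu=\omega/8$. Take $t=\lceil C_0n^{13}\rceil$ with $C_0=C_0(\beta)$ large, and let $N=\lfloor m/t\rfloor$. Choose $\beta_0\in[\beta+\omega/2,\beta+3\omega/4]$ so that $s=\beta_0t$ is an integer, and set $M=2$ and $\mu=\nu/2$. Call a block exceptional if \eqref{eq:poly} fails, for a value of $\Gamma$ fixed below, or if $Z\ge\omega^2/64$ in Lemma~\ref{lem:dev} with $R=\sqrt n$.

Let $B$ be a block that is not exceptional, and let $\norm u=1$. Then $\norm{Bu}_1\le(\E|g|+Z)t\le2t$. The function $\big((|z|-\nu)_+-(|z|-2\nu)_+\big)/\nu$ lies between the indicators of $\{|z|\ge2\nu\}$ and $\{|z|\ge\nu\}$. So the fraction of rows with $|\ip{a_i}u|\ge\nu$ is at least
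\[
\PP(|g|\ge2\nu)-\frac{2Z}\nu>1-\frac\omega2\ge2\beta_0 .
\]
This proves (A2), and Lemma~\ref{lem:hermite} gives (A3).

To control \eqref{eq:poly}, let $\phi(a)\in\R^d$ list the orthonormal product Hermite polynomials of degree at most $12$. Here $d=\binom{n+12}{12}\le13n^{12}$. Condition \eqref{eq:poly} says that $\|\frac1t\sum_i\phi(a_i)\phi(a_i)^\top\|\le\Gamma$. For independent positive semidefinite $d\times d$ matrices $Y_i$, \cite[Theorem 5.1]{Tr} gives
\[
\E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\E Y_i\Big\|+C\log(2d)\,\E\max_i\norm{Y_i}.
\]
Each coordinate of $\phi(G)$ has $L^{52}$ norm bounded by an absolute constant, so $\E\max_{i\le t}\norm{\phi(a_i)}^2\le Cd\,t^{1/26}$. As $t\ge n^{13}$,
\[
\E\Big\|\frac1t\sum_i\phi(a_i)\phi(a_i)^\top\Big\|\le2+Cd\log(2d)\,t^{-25/26}\le C' .
\]

Take $\Gamma=32C'/\omega$. By Markov's inequality and Lemma~\ref{lem:dev}, for large $C_0$ a block is exceptional with probability at most $\omega/16$. By Hoeffding's inequality, with probability at least $1-e^{-cN}$ at most $\omega N/8$ blocks are exceptional. For large $N$, the fraction of bad rows is then at most $\beta+\omega/4\le(1-\omega/2)\beta_0$, for every choice of corruptions. So (A1) holds with $\delta=\omega/2$, and Proposition~\ref{prop:master} gives the error bound. The costs are counted as in Theorem~\ref{thm:main}, using $\log t\le Cn$.
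\end{proof}

\section{Lower Bound and an Example}\label{sec:lower}

\subsection{Optimality of the Exponent}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Delta_i$ be the distance from $\xs$ to $V_i$. Given the past, the projection of $a_i$ onto $V_{i-1}^\perp$ has a uniformly distributed direction in a space of dimension $d\ge n-L$. Adding $a_i$ to $V_{i-1}$ multiplies the squared distance by $1-w_1^2$, where $w$ is uniform on the unit sphere of $\R^d$. Passing to the subspace $V_i$ cannot decrease the distance. Hence $\Delta_i^2\ge(1-w_1^2)\Delta_{i-1}^2$.

The variable $1-w_1^2$ has the Beta$(\frac{d-1}2,\frac12)$ law, so $\E(1-w_1^2)^{-1}=1+1/(d-3)$. It follows that $\E\Delta_m^{-2}\le e^{m/(n-L-3)}\norm{\xs}^{-2}$. Markov's inequality and $\norm{\hat x-\xs}\ge\Delta_m$ finish the proof.
\end{proof}

Lower bounds for arbitrary algorithms with a limited number of bits were initiated in \cite{SSV}. The preprint \cite{OA} states that a learner with $O(n^2)$ bits needs $\Omega(n\log(1/\epsilon))$ exact Gaussian equations to reach accuracy $\epsilon$. This is the same order as in Theorem~\ref{thm:indep}, although we have not analyzed ListABK in finite precision.

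\subsection{One Iterate vs a List}
Applying the QuantileABK step to consecutive blocks does not give Theorem~\ref{thm:indep}. Let the rows be uniform on the sphere, let $x$ be the iterate before the last block, and fix a unit vector $u$. Corrupt only the last block, setting $b_i=\ip{a_i}{x+Ru}$ there. The set $S$ of rows that pass the quantile test does not depend on $R>0$. With step size $\alpha$, the last update has component
\[
\frac{\alpha R}{|S|}\sum_{i\in S}\ip{a_i}u^2
\]
along $u$. Almost surely this tends to infinity with $R$. So a corruption rate of $1/N$ already makes the final error arbitrarily large.

\section{Conclusion}\label{sec:conclusion}
One pass over an adversarially corrupted subgaussian system can reduce the error by $e^{-cm/n}$ with $O(n)$ memory. This improves the exponent proved for QuantileABK by a factor of order $m/n$, and it matches the lower bound for row-action methods up to the constant $c$. If rows can be sampled at random from a fixed system, our gain over \cite{CCMW} is a logarithmic factor and a larger range of $\beta$. The main advance is that neither random access nor randomly placed corruptions is required.

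Two questions remain open. The first is whether the list size can be made polynomial in $1/\delta$ and $1/\mu$ without losing the threshold $\beta_0$. The second is the correct power of $n$ in the exponent for $\beta^*\le\beta<1/2$. We have no reason to think that $13$ is optimal.

\begin{thebibliography}{99}
\small
\bibitem{BCC} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, T. Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.
\bibitem{BJK} K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. \emph{NeurIPS}, 2015.
\bibitem{CCMW} J.-F. Cai, J. Chen, A. Ma, T. Wu. On the subsample size of quantile-based randomized Kaczmarz. \emph{SIAM J. Matrix Anal. Appl.} 47(2):802--823, 2026.
\bibitem{CCFM} M. Charikar, C. Chekuri, T. Feder, R. Motwani. Incremental clustering and dynamic information retrieval. \emph{SIAM J. Comput.} 33, 2004.
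\bibitem{CM} S. Chen, R. Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem{CJNR} L. Cheng, B. Jarman, D. Needell, E. Rebrova. On block accelerations of quantile randomized Kaczmarz for corrupted systems of linear equations. arXiv:2206.12554, 2022.
\bibitem{CHP} N. Coria, J. Haddock, J. Pacheco. On quantile randomized Kaczmarz for linear systems with time-varying noise and corruption. arXiv:2403.19874, 2024.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{DKPP} I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. \emph{ICML}, 2022.
\bibitem{DMT} C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. \emph{STOC}, 2007.
\bibitem{GH} M. Ghaffari, B. Haeupler. Optimal error rates for interactive coding II: efficiency and list decoding. \emph{FOCS}, 2014.
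\bibitem{Go} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 1977.
\bibitem{GK} M. Greenwald, S. Khanna. Space-efficient online computation of quantile summaries. \emph{SIGMOD}, 2001.
\bibitem{HMR} J. Haddock, A. Ma, E. Rebrova. On subsampled quantile randomized Kaczmarz. arXiv:2308.07987, 2023.
\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova, W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JNR} H. Jeong, D. Needell, E. Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204, 2024.
\bibitem{KP} S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. \emph{SOSA}, 2019.
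\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MG} J. Misra, D. Gries. Finding repeated elements. \emph{Sci. Comput. Program.} 2, 1982.
\bibitem{OA} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{Inf} Quantile randomized Kaczmarz with logarithmic subsample size and infinite-horizon convergence. arXiv:2612.37943, 2026.
\bibitem{RMK} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. \emph{J. Comput. System Sci.} 20, 1980.
\bibitem{SSV} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{SR} S. Shvaiko, E. Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.
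\bibitem{St} S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. \emph{Inf. Inference} 12, 2023.
\bibitem{SV} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{Tr} J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}, 2016.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
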